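# Extremal Karhunen–Loève Spectra of Time-Rescaled Brownian Bridges and Least Favourable Distributions for Energy Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the share of variance carried by the first $m$ Karhunen–Loève components of the time-rescaled Brownian bridge $B(F(t))$, where $F$ has density $p$. If $p^{-3/4}$ is convex, in particular if $p$ is log-concave, this share is at most that of the standard bridge, for every $m$. The inequality is reversed if $p^{-3/4}$ is concave. In both cases, equality for a single $m$ characterizes the explicitly solvable family of Chhabra, Goswami and Thekkedath Haridas. For unimodal densities, the sharp bound is instead the share for Brownian motion. Both upper bounds extend to all dimensions, and they give the smallest fixed critical values for the energy and distance covariance tests under these shape constraints. For log-concave laws, these are the Cramér–von Mises and Blum–Kiefer–Rosenblatt values. At level 5% they are 2.77 and 2.10, against the unconstrained value 3.84.

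## 1. Introduction

The Karhunen–Loève (KL) expansion splits the total variance of a Gaussian process among the eigenvalues $\Lambda_1\ge\Lambda_2\ge\cdots$ of its covariance operator. The share
$$\rho_m=\frac{\Lambda_1+\dots+\Lambda_m}{\Lambda_1+\Lambda_2+\cdots}$$
measures how well $m$ components describe the process. For a distribution function $F$ with density $p$, the time-rescaled Brownian bridge (TRBB) $B(F(t))$ is the limit of the empirical process. Its eigenvalues are the weights in the null laws of the energy statistic [5, 21] and of distance covariance [22].

These eigenvalues are known for few distributions; examples are given in [2, 10]. Recently, Chhabra, Goswami and Thekkedath Haridas [9] introduced a projection statistic normalized by $\Lambda_1+\dots+\Lambda_m$. They also solved the eigenproblem for the monotone densities
$$p(t)\propto\big(at+b-\min(0,a)\big)^{-4/3},\qquad 0<t<1,\quad a\in\mathbb R,\ b>0. \tag{1.1}$$
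Their eigenvalues are proportional to $k^{-2}$. Hence every member of (1.1), however skewed, has exactly the shares of the standard bridge. This raises a question. Can a monotone or unimodal density have larger shares, and is (1.1) extremal for anything?

Without a shape constraint, $\rho_1$ can approach 1, as it does near a two-point law. Correspondingly, the bound of Székely and Bakirov [20] leads to $\chi^2_1$ critical values for energy tests, and these cannot be lowered in general [22]. Later calibrations estimate further moments or eigenvalues from the data [11, 19]. In spectral theory, sharp bounds on single eigenvalue ratios are due to Ashbaugh and Benguria [3] for non-negative potentials, and to Chen, Law and Sing [8] for non-positive ones. We know of no earlier sharp bound on $\rho_m$ under a shape constraint on $p$.

We show that (1.1) separates two regimes. Write $\rho_m(B)$ and $\rho_m(W)$ for the shares of the standard bridge and of Brownian motion. Then, for every $m$,
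$$\begin{aligned}
p^{-3/4}\text{ convex}&\ \Longrightarrow\ \rho_m(p)\le\rho_m(B),\\
p^{-3/4}\text{ concave}&\ \Longrightarrow\ \rho_m(p)\ge\rho_m(B),\\
p\text{ unimodal}&\ \Longrightarrow\ \rho_m(p)<\rho_m(W).
\end{aligned}$$
Equality in the first two lines holds only for (1.1) and its affine images. The third bound is approached by monotone densities on $[0,1]$.

After a change of variables, the bounds of [3, 8] give the first two inequalities for $m=1$. For larger $m$, the difficulty is that $k^2\Lambda_k$ need not be monotone in $k$. It is monotone under divisibility, and we show that this suffices by applying Harris's inequality to the prime factorization of the index. The third bound comes from writing the TRBB covariance as a mixture of Brownian motion covariances.

Section 2 fixes notation. Sections 3 and 4 prove the three inequalities, and Section 5 extends the upper bounds to $\mathbb R^d$. Section 6 treats the tests, Section 7 gives numerical values, and Section 8 concludes.

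## 2. Notations

Let $A\neq0$ be a non-negative trace-class operator with eigenvalues $\Lambda_1(A)\ge\Lambda_2(A)\ge\cdots$. Put
$$S_m(A)=\sum_{k\le m}\Lambda_k(A),\qquad \rho_m(A)=\frac{S_m(A)}{\operatorname{tr}A},\qquad \lambda(A)=\Big(\frac{\Lambda_k(A)}{\operatorname{tr}A}\Big)_{k\ge1}.$$
By Ky Fan's principle, $S_m(A)$ is the maximum of $\operatorname{tr}(\Pi A)$ over orthogonal projections $\Pi$ of rank at most $m$. Therefore a mixture $A=\int A_\theta\,\nu(d\theta)$ of non-negative operators satisfies
$$S_m(A)\le\int S_m(A_\theta)\,\nu(d\theta),\qquad \operatorname{tr}A=\int\operatorname{tr}A_\theta\,\nu(d\theta). \tag{2.1}$$

For non-negative sequences with sum one, $\lambda\prec\mu$ means that, for every $m$, the $m$ largest terms of $\lambda$ sum to no more than those of $\mu$. The normalized spectra of the Brownian bridge and of Brownian motion, on an interval of any length, are
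$$\beta_k=\frac{6}{\pi^2k^2},\qquad \gamma_k=\frac{8}{\pi^2(2k-1)^2}.$$
Their partial sums are $\rho_m(B)$ and $\rho_m(W)$.

All distributions below have a finite first moment. The covariance operator $\mathscr C_p$ of $B(F(\cdot))$ acts on $L^2(\mathbb R)$ with kernel $F(s\wedge t)(1-F(s\vee t))$. We write $\Lambda_k(p)$ for $\Lambda_k(\mathscr C_p)$, and similarly for the other quantities.

Let $E_{x,y}$ be the operator with kernel $\mathbf 1_{[x,y]}(s)\mathbf 1_{[x,y]}(t)$. It is non-negative and has trace $y-x$. Comparing kernels gives
$$\mathscr C_p=\iint_{x<y}E_{x,y}\,p(x)p(y)\,dx\,dy. \tag{2.2}$$
Two properties follow at once.

* **(P1)** If $p\ge c\tilde p$ with $c>0$, then $\Lambda_k(p)\ge c^2\Lambda_k(\tilde p)$ for all $k$.
* **(P2)** If $\int(1+|t|)\,|p_n-p|\,dt\to0$, then $\mathscr C_{p_n}\to\mathscr C_p$ in trace norm.

## 3. Comparison with the Brownian bridge

**Theorem 3.1.** *Let the density $p$ be positive on an open interval $I$ and zero elsewhere. Set $h=p^{-3/4}$ on $I$, and fix $m\ge1$.*

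1. *If $h$ is convex, then $\rho_m(p)\le\rho_m(B)$.*
2. *If $h$ is concave, then $\rho_m(p)\ge\rho_m(B)$.*

*In either case, equality holds if and only if $p$ is of the form (1.1) after an affine change of variable.*

We prepare the proof with two lemmas. Suppose first that $p$ is smooth and positive on a compact interval $[l,r]$, and zero elsewhere. The kernel of $\mathscr C_p$ is then the Green function of the problem
$$-(\phi'/p)'=\Lambda^{-1}\phi,\qquad \phi(l)=\phi(r)=0. \tag{3.1}$$
Make the Liouville substitution
$$\sigma=h^{1/3}=p^{-1/4},\qquad x=\int_l^t\sqrt p,\qquad L=\int_l^r\sqrt p,\qquad y=\sigma\phi .$$
Since $d/dt=\sigma^{-2}\,d/dx$, we have
$$(\phi_t/p)_t=\sigma^{-2}(\sigma y_x-\sigma_xy)_x=\sigma^{-1}\Big(y_{xx}-\frac{\sigma_{xx}}{\sigma}y\Big).$$
Also $\sigma_x=\sigma^2\sigma_t=h'/3$, so $\sigma_{xx}=\sigma^2h''/3$. Thus $\omega_k^2:=1/\Lambda_k(p)$ is the $k$-th eigenvalue of
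$$-y_{xx}+qy=\omega^2y,\qquad y(0)=y(L)=0,\qquad q(x(t))=\tfrac13h(t)^{1/3}h''(t). \tag{3.2}$$

The first lemma is a case of the ratio bounds in [3, 8]. We include the argument, which is that of Ashbaugh and Benguria.

**Lemma 3.2.** *In this smooth setting, let $a_k=k^2\Lambda_k(p)$. If $h$ is convex, then $a_{jk}\ge a_k$ for all $j,k\ge1$. If $h$ is concave, then $a_{jk}\le a_k$.*

*Proof.* For $\omega>0$, write the solution with $y(0)=0$ and $y_x(0)=1$ as $y=R\sin\vartheta_\omega$, $y_x=\omega R\cos\vartheta_\omega$. Then
$$\vartheta_\omega'=\omega-\frac q\omega\sin^2\vartheta_\omega,\qquad\vartheta_\omega(0)=0.$$
By Sturm's oscillation theorem, $\vartheta_\omega(L)-k\pi$ has the sign of $\omega-\omega_k$.

Take $\omega=\omega_k$ and $\psi=j\vartheta_\omega$. If $q\ge0$, the inequality $\sin^2(jz)\le j^2\sin^2z$ gives
$$\psi'=j\omega-\frac{q}{j\omega}\,j^2\sin^2\vartheta_\omega\le j\omega-\frac q{j\omega}\sin^2\psi .$$
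Comparison for first-order equations yields $\vartheta_{j\omega}(L)\ge\psi(L)=jk\pi$. Hence $j\omega_k\ge\omega_{jk}$, which is the claim. If $q\le0$, all the inequalities involving $\psi$ are reversed. ∎

The second lemma passes from ratios to partial sums. It uses Harris's inequality [13]: if $u$ and $v$ are functions of finitely many independent real variables, with $u$ integrable and coordinatewise non-decreasing and $v$ bounded and coordinatewise non-increasing, then $\mathbb E[uv]\le\mathbb E[u]\,\mathbb E[v]$. Correlation inequalities for divisibility are familiar in number theory; see [1].

**Lemma 3.3.** *Let $(a_k)$ be a real sequence with $\sum|a_k|k^{-2}<\infty$ and $a_{jk}\ge a_k$ for all $j,k$. Then, for every $m\ge1$ and every prime $\ell>m$,*
$$\sum_{k\le m}\frac{a_k}{k^2}\le\rho_m(B)\Big(\sum_{k\ge1}\frac{a_k}{k^2}-\frac{a_\ell-a_1}{\ell^2}\Big). \tag{3.3}$$

*Proof.* Let $N$ be a random integer with $\mathbb P(N=k)=\beta_k$. By Euler's product, the exponents of the primes in $N$ are independent. Let $N_r$ be the largest divisor of $N$ with no prime factor above $r$. Let $\tilde N$ and $\tilde N_r$ be $N$ and $N_r$ with all factors $\ell$ removed.

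As functions of the exponents of the primes up to $r$, the variable $a_{\tilde N_r}$ is non-decreasing and $\mathbf 1_{\{N_r\le m\}}$ is non-increasing. Apply Harris's inequality and let $r\to\infty$. Since $a_1\le a_{\tilde N_r}\le a_N$, dominated convergence gives
$$\mathbb E\big[a_{\tilde N}\mathbf 1_{\{N\le m\}}\big]\le\mathbb E[a_{\tilde N}]\,\rho_m(B).$$
On $\{N\le m\}$ we have $\tilde N=N$. Moreover $a_{\tilde N}\le a_N$ always, and $\tilde N=1$ when $N=\ell$. So $\mathbb E[a_{\tilde N}]\le\mathbb E[a_N]-\beta_\ell(a_\ell-a_1)$. Multiplying by $\pi^2/6$ gives (3.3). ∎

*Proof of Theorem 3.1.* **The inequalities.** Choose compact intervals $I_n$ increasing to $I$. Mollify $h$ on $I_n$ and multiply it by a normalizing constant. This gives smooth positive functions $h_n$, convex or concave along with $h$, such that $p_n=h_n^{-4/3}\mathbf 1_{I_n}$ is a density and
$$\sup_{I_n}|h_n/h-1|\to0 .$$
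By (P2), $\Lambda_k(p_n)\to\Lambda_k(p)$. Hence the conclusion of Lemma 3.2 holds for $a_k=k^2\Lambda_k(p)$. Applying Lemma 3.3 to $(a_k)$ in the convex case, and to $(-a_k)$ in the concave case, proves both inequalities.

**Affine $h$.** If $h$ is concave, then $I$ is bounded. Otherwise $p\ge c(1+|t|)^{-4/3}$ on a half-line, and the first moment is infinite. If $h$ is affine, it is also positive at both endpoints of $I$, because $t^{-4/3}$ is not integrable at 0. So $h$ is affine exactly when $p$ is an affine image of (1.1). Such an $h$ is both convex and concave, so equality holds.

**Equality forces $h$ to be affine.** Assume $\rho_m(p)=\rho_m(B)$. By (3.3),
$$a_\ell=\Lambda_1(p)\quad\text{for every prime }\ell>m. \tag{3.4}$$
Let $x_n,L_n,q_n$ be the Liouville data of $p_n$, so that $L_n\to L:=\int_I\sqrt p\in(0,\infty]$. Put
$$e_{n,k}(x)=\sqrt{2/L_n}\,\sin(k\pi x/L_n),\qquad \delta_n=\frac1{\Lambda_1(p_n)}-\frac{\pi^2}{L_n^2}.$$

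Suppose $h$ is convex. Each $q_n$ is bounded, so $k^2\Lambda_k(p_n)\to L_n^2/\pi^2$ as $k\to\infty$. By (P1), $\liminf_k a_k\ge L^2/\pi^2$. Then (3.4) gives $\Lambda_1(p)\ge L^2/\pi^2$. In particular $L<\infty$ and $\limsup\delta_n\le0$.

Let $y_n=\sum_kc_{n,k}e_{n,k}$ be the normalized first eigenfunction of (3.2) for $p_n$, with $c_{n,1}\ge0$. Then
$$\delta_n=\frac{\pi^2}{L_n^2}\sum_{k\ge2}(k^2-1)c_{n,k}^2+\int q_ny_n^2\,dx .$$
Both terms are non-negative, so both tend to zero. The Cauchy–Schwarz inequality gives $\sum_{k\ge2}|c_{n,k}|\to0$, and hence $c_{n,1}\to1$. Therefore
$$\sup|y_n-e_{n,1}|\to0,\qquad\int|q_n|\,y_n^2\,dx\to0. \tag{3.5}$$

Suppose instead that $h$ is concave, so that $I$ is bounded. The Weyl law $k^2\Lambda_k(p)\to L^2/\pi^2$ holds for (3.1) with any positive integrable $p$ on a bounded interval [4]. With (3.4), it gives $\delta_n\to0$. Rayleigh's principle gives $\delta_n\le\int q_ne_{n,1}^2\,dx\le0$. Thus (3.5) holds in this case with $y_n:=e_{n,1}$.

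Now fix a compact interval $J\subset I$. The sets $x_n(J)$ stay at a positive distance from $0$ and $L_n$. So $y_n$ is bounded below on them by a positive constant, for large $n$. Since $|q_n|\,dx=\frac13h_n^{-1/3}|h_n''|\,dt$, (3.5) implies $\int_J|h_n''|\,dt\to0$. As $h_n\to h$ uniformly on $J$, the function $h$ is affine on $J$, and hence on $I$. ∎

**Corollary 3.4.** *Every log-concave density satisfies $\rho_m(p)\le\rho_m(B)$, with equality only for uniform densities. Moreover, the exponent $-3/4$ is optimal: for each $s<-3/4$ there is a density with $p^s$ convex and $\rho_m(p)>\rho_m(B)$ for all $m$.*

*Proof.* If $p=e^{-V}$ with $V$ convex, then $h=e^{3V/4}$ is convex. The only log-concave member of (1.1) is the uniform density.

For the second claim, take $p\propto(1+t)^{1/s}$ on $(0,1)$. Then $p^s$ is affine, while $h\propto(1+t)^{-3/(4s)}$ is strictly concave. ∎

**Remark 3.5.** Divisibility cannot be replaced by the usual order in Lemma 3.2. For $h\propto1+|t|$ on $(-1,1)$, the potential is a positive point mass at $L/2$. Then $a_k=L^2/\pi^2$ for even $k$, and $a_k<L^2/\pi^2$ for odd $k$. The resulting inequality $a_3<a_2$ survives smoothing.

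## 4. Comparison with Brownian motion

A density is unimodal if it is non-decreasing to the left of some point and non-increasing to the right of it. Monotone densities on an interval are included. By Corollary 3.4, the bridge is not extremal for this class.

**Theorem 4.1.** *If $p$ is unimodal, then $\rho_m(p)<\rho_m(W)$ for every $m$. There are non-increasing densities $p_\varepsilon$ on $(0,1)$ with $\lambda(p_\varepsilon)\to\gamma$ in $\ell^1$ as $\varepsilon\to0$.*

*Proof.* For $u>0$, the set $I_u=\{p>u\}$ is empty or is a bounded interval, with endpoints $l_u\le r_u$. Differentiating $(p(x)-u)_+(p(y)-u)_+$ in $u$ shows that
$$p(x)p(y)=\int_0^\infty\Big[\mathbf 1_{I_u}(x)\,(p(y)-u)_++(p(x)-u)_+\,\mathbf 1_{I_u}(y)\Big]du .$$
Insert this in (2.2) and use Tonelli's theorem. We obtain
$$\mathscr C_p=\int_0^\infty\!\!\int_{I_u}(p(z)-u)\,\big(\mathscr W^-_{u,z}+\mathscr W^+_{u,z}\big)\,dz\,du, \tag{4.1}$$
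where
$$\mathscr W^-_{u,z}=\int_{l_u}^zE_{x,z}\,dx,\qquad \mathscr W^+_{u,z}=\int_z^{r_u}E_{z,y}\,dy .$$
Their kernels are $s\wedge t-l_u$ on $[l_u,z]^2$ and $r_u-s\vee t$ on $[z,r_u]^2$, and vanish elsewhere. These are the covariances of a Brownian motion run forward from $l_u$ and of one run backward from $r_u$. Both have normalized spectrum $\gamma$, so (2.1) gives $\rho_m(p)\le\rho_m(W)$.

Suppose equality holds, and let $\Pi$ attain the maximum in Ky Fan's principle for $\mathscr C_p$. By (4.1), $\Pi$ also attains it for both $\mathscr W^-_{u,z}$ and $\mathscr W^+_{u,z}$, for some $u$ and some $z\in(l_u,r_u)$. Their positive eigenvalues are simple, so the range of $\Pi$ is spanned by the first $m$ eigenfunctions of each. This is impossible, since the two sets of eigenfunctions live on opposite sides of $z$.

For sharpness, take
$$p_\varepsilon=(1-\varepsilon)\varepsilon^{-2}\mathbf 1_{(0,\varepsilon^2)}+\varepsilon\mathbf 1_{(0,1)}.$$
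Then $1-F_\varepsilon(t)=\varepsilon(1-t)$ on $[\varepsilon^2,1]$, so $\varepsilon^{-1}\operatorname{tr}\mathscr C_{p_\varepsilon}\to\frac12$. The kernel of $\varepsilon^{-1}\mathscr C_{p_\varepsilon}$, restricted to $[\varepsilon^2,1]^2$, converges boundedly to $1-s\vee t$. This limit is a Brownian motion covariance with trace $\frac12$. Restriction does not increase eigenvalues, so $\liminf\rho_m(p_\varepsilon)\ge\rho_m(W)$ for each $m$. Together with the upper bound, this gives $\lambda(p_\varepsilon)\to\gamma$ termwise. Scheffé's lemma gives convergence in $\ell^1$. ∎

## 5. Multivariate distributions

We use the half-space representation of Euclidean distance [5, 15]. Let $\nu$ be the rotation-invariant measure on the sphere $S^{d-1}$ with $\int|\theta\cdot x|\,\nu(d\theta)=|x|$. Define $\Phi:\mathbb R^d\to L^2(\nu\otimes dt)$ by
$$\Phi(x)(\theta,t)=\mathbf 1_{\{\theta\cdot x\le t\}}-\mathbf 1_{\{0\le t\}},\qquad\text{so that}\quad\|\Phi(x)-\Phi(y)\|^2=|x-y| .$$
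For independent $X,X'\sim P$, put $\xi(x)=\Phi(x)-\mathbb E\Phi(X)$ and $\Delta=\mathbb E|X-X'|$. Let $\mathscr C_P$ be the covariance operator of $\xi(X)$, and let $\lambda(P)$ be its normalized spectrum. Its trace is $\Delta/2$.

Consider three classes of laws, each taken over all dimensions $d\ge1$.

* $\mathcal L$: the law has a log-concave density.
* $\mathcal S$: for almost every $\theta$, the projection $\theta\cdot X$ has a density as in Theorem 3.1(1).
* $\mathcal U$: for almost every $\theta$, the projection $\theta\cdot X$ has a unimodal density.

Projections preserve log-concavity [16], so $\mathcal L\subset\mathcal S\subset\mathcal U$. The class $\mathcal S$ also contains the multivariate Student laws with finite mean.

**Theorem 5.1.** *If $P\in\mathcal S$, then $\lambda(P)\prec\beta$. If $P\in\mathcal U$, then $\lambda(P)\prec\gamma$.*

*Proof.* The operators $AA^*$ and $A^*A$ always have the same non-zero eigenvalues. Hence those of $\mathscr C_P$ are those of the operator $\mathscr G$ on $L^2(P)$ with kernel $\langle\xi(x),\xi(y)\rangle$. We have $\mathscr G=\int\mathscr G_\theta\,\nu(d\theta)$, where $\mathscr G_\theta$ has kernel
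$$\int\xi(x)(\theta,t)\,\xi(y)(\theta,t)\,dt .$$
For the same reason, $\mathscr G_\theta$ has the non-zero eigenvalues of $\mathscr C_{p_\theta}$, where $p_\theta$ is the density of $\theta\cdot X$. Apply (2.1) with Theorem 3.1 or Theorem 4.1. ∎

When $d=1$ we have $\mathscr G=\mathscr G_{1}=\mathscr G_{-1}$, so $\lambda(P)=\lambda(p)$. Both bounds are therefore sharp.

The distance variance $\mathcal V^2(X)$ of [22] is the mean square of the doubly centred distance. In general $\mathcal V^2(X)\le\Delta^2$, with equality for two-point laws [12, 15]. Shape constraints improve the constant.

**Corollary 5.2.** *We have $\mathcal V^2(X)\le\frac25\Delta^2$ on $\mathcal S$ and $\mathcal V^2(X)\le\frac23\Delta^2$ on $\mathcal U$. Both constants are optimal.*

*Proof.* The doubly centred distance equals $-2\langle\xi(x),\xi(y)\rangle$, so $\mathcal V^2(X)/\Delta^2=\sum_k\lambda_k(P)^2$. The sum of squares is monotone under $\prec$. Finally, $\sum\beta_k^2=2/5$ and $\sum\gamma_k^2=2/3$. ∎

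## 6. Tests for homogeneity and independence

For independent samples $X_1,\dots,X_n$ and $X_1',\dots,X_{n'}'$ with $n'\ge n$, the energy distance [5, 21] is
$$\mathcal E=\frac2{nn'}\sum_{i,j}|X_i-X_j'|-\frac1{n^2}\sum_{i,j}|X_i-X_j|-\frac1{n'^2}\sum_{i,j}|X_i'-X_j'| .$$
For i.i.d. pairs $(X_i,Y_i)$, $i\le n$, let $\mathcal V_n^2$ be the squared sample distance covariance [22]. The normalized statistics are
$$T_n=\frac{nn'}{n+n'}\,\frac{\mathcal E}{\hat\Delta},\qquad R_n=\frac{n\mathcal V_n^2}{\hat\Delta_X\hat\Delta_Y}.$$
Here $\hat\Delta$, $\hat\Delta_X$ and $\hat\Delta_Y$ are the mean distances between distinct observations of the pooled sample, the $X$-sample and the $Y$-sample.

The null hypothesis for $T_n$ is that both samples have law $P$. For $R_n$, it is that $X\sim P$ and $Y\sim P'$ are independent. Let $\xi_i,\xi_i',\eta_i$ be the centred images of $X_i,X_i',Y_i$ under $\Phi$, and let bars denote sample means. Expanding the squares gives
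$$\mathcal E=2\|\bar\xi-\bar\xi'\|^2,\qquad \mathcal V_n^2=4\Big\|\frac1n\sum_i\xi_i\otimes\eta_i-\bar\xi\otimes\bar\eta\Big\|^2. \tag{6.1}$$

Write $Q_\lambda=\sum_k\lambda_kZ_k^2$ with independent standard normal $Z_k$, and $\lambda\otimes\mu=(\lambda_j\mu_k)_{j,k}$. The central limit theorem in Hilbert space and the law of large numbers give the known null limits
$$T_n\overset{d}{\longrightarrow}Q_{\lambda(P)},\qquad R_n\overset{d}{\longrightarrow}Q_{\lambda(P)\otimes\lambda(P')}. \tag{6.2}$$
The variables $Q_\beta$ and $Q_{\beta\otimes\beta}$ have the Cramér–von Mises and Blum–Kiefer–Rosenblatt limit laws [2, 6], scaled to mean one. Likewise, $Q_\gamma$ and $Q_{\gamma\otimes\gamma}$ are the scaled squared $L^2$ norms of Brownian motion and of the Brownian sheet.

We use Bakirov's comparison theorem [14]; see [17, Cor. 3] for infinite sequences. For non-negative sequences with sum one, it states that
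$$\lambda\prec\mu\ \Longrightarrow\ \mathbb P(Q_\lambda>x)\le\mathbb P(Q_\mu>x)\quad\text{for all }x>2. \tag{6.3}$$

**Theorem 6.1.** *Under the null hypotheses, for every $x>2$,*
$$\sup_{P\in\mathcal S}\lim_n\mathbb P(T_n>x)=\mathbb P(Q_\beta>x),\qquad \sup_{P,P'\in\mathcal S}\lim_n\mathbb P(R_n>x)=\mathbb P(Q_{\beta\otimes\beta}>x),$$
$$\sup_{P\in\mathcal U}\lim_n\mathbb P(T_n>x)=\mathbb P(Q_\gamma>x),\qquad \sup_{P,P'\in\mathcal U}\lim_n\mathbb P(R_n>x)=\mathbb P(Q_{\gamma\otimes\gamma}>x).$$
*The suprema over $\mathcal S$ are attained whenever the laws belong to (1.1).*

*Proof.* We first check that $\lambda\prec\mu$ and $\lambda'\prec\mu'$ imply $\lambda\otimes\lambda'\prec\mu\otimes\mu'$. Arrange all four sequences in decreasing order. The $m$ largest products $\lambda_j\lambda_k'$ can be indexed by a set $D$ whose rows and columns are initial segments. Summing along rows, and then along columns, gives
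$$\sum_D\lambda_j\lambda_k'\le\sum_D\lambda_j\mu_k'\le\sum_D\mu_j\mu_k',$$
as required.

The upper bounds now follow from (6.2), Theorem 5.1 and (6.3). The family (1.1) has $\lambda(p)=\beta$, so it attains the first two. For the last two, use $p_\varepsilon$ from Theorem 4.1. Convergence of the weights in $\ell^1$ implies convergence of the quadratic forms in $L^1$, and the limit laws are continuous. ∎

For log-concave laws, the limit and the supremum can be exchanged. The law and the dimension may therefore vary arbitrarily with the sample size.

**Theorem 6.2.** *Under the null hypotheses, for every $x>2$,*
$$\lim_n\sup_{P\in\mathcal L}\mathbb P(T_n>x)=\mathbb P(Q_\beta>x),\qquad \lim_n\sup_{P,P'\in\mathcal L}\mathbb P(R_n>x)=\mathbb P(Q_{\beta\otimes\beta}>x).$$

*Proof.* The uniform law on $[0,1]$ gives the lower bounds. For the upper bounds, scale each law so that $\Delta=2$. This leaves the statistics unchanged and makes $\mathbb E\|\xi_1\|^2=1$.

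Borell's lemma [7] implies that $\mathbb E|Z|^2\le C(\mathbb E|Z|)^2$ for every log-concave vector $Z$, with a universal constant $C$. Apply it to $Z=X-X'$. Jensen's inequality and the standard variance bound for U-statistics then give
$$\mathbb E\|\xi_1\|^4\le\mathbb E|X-X'|^2\le4C,\qquad\operatorname{Var}\hat\Delta\le8C/n .$$
The same bounds hold for $\eta_1$, $\hat\Delta_X$ and $\hat\Delta_Y$. Also $\mathbb E\|\sqrt n\,\bar\xi\otimes\bar\eta\|^2=1/n$.

By (6.1), each statistic is therefore $\|V\|^2+o_{\mathbb P}(1)$, uniformly over $\mathcal L$, where
$$V=\sum_iw_i\zeta_i,\qquad\sum_iw_i^2=1,\qquad\max_i|w_i|\le n^{-1/2}.$$
The $\zeta_i$ are independent copies of $\xi_1$ for $T_n$, and of $\xi_1\otimes\eta_1$ for $R_n$. They are centred and have uniformly bounded fourth moments.

Fix $2<x''<x'<x$. Take a smooth $g:\mathbb R\to[0,1]$ that vanishes on $(-\infty,x'']$ and equals 1 on $[x',\infty)$. The third derivative of $v\mapsto g(\|v\|^2)$ is bounded by a constant depending only on $g$. Following Lindeberg, replace the $\zeta_i$ one at a time by Gaussian vectors with the same covariance. Taylor's formula gives
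$$\big|\mathbb Eg(\|V\|^2)-\mathbb Eg(Q_\lambda)\big|\le C_g\sum_i|w_i|^3\le C_gn^{-1/2},$$
where $\lambda$ is $\lambda(P)$ or $\lambda(P)\otimes\lambda(P')$.

Let $\mu$ be $\beta$ or $\beta\otimes\beta$ accordingly. By Theorem 6.1, $\mathbb Eg(Q_\lambda)\le\mathbb P(Q_\mu>x'')$. The upper limit of the supremum is thus at most $\mathbb P(Q_\mu>x'')$. Let $x''\uparrow x$. ∎

## 7. Numerical illustrations

The values in this section are rounded, and none is used in the proofs.

### 7.1. Shares of variance

Let $j_{\nu,k}$ be the $k$-th positive zero of the Bessel function $J_\nu$. Table 1 lists some solvable cases [2, 9, 10]. They fall on the sides of (1.1) prescribed by Theorem 3.1.

| Law | $p^{-3/4}$ | $\lambda_k$ | $\rho_1$ | $\rho_2$ | $\rho_3$ |
|---|---|---|---|---|---|
| Logistic | convex | $1/(k(k+1))$ | 0.500 | 0.667 | 0.750 |
| Exponential | convex | $8/j_{1,k}^2$ | 0.545 | 0.707 | 0.785 |
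| Family (1.1) | affine | $\beta_k$ | 0.608 | 0.760 | 0.827 |
| $F(t)=\sqrt t$ on $[0,1]$ | concave | $16/(3j_{1/3,k}^2)$ | 0.633 | 0.780 | 0.843 |
| Unimodal supremum | | $\gamma_k$ | 0.811 | 0.901 | 0.933 |

*Table 1. Shares of variance in the leading KL components.*

### 7.2. Critical values

Table 2 gives the smallest fixed critical values that keep the asymptotic level at most $\alpha$ throughout each class. All entries exceed 2, so Theorem 6.1 applies to the constrained rows.

| Statistic | Class | Extremal law | $\alpha=0.05$ | $\alpha=0.01$ |
|---|---|---|---|---|
| $T_n$, $R_n$ | unconstrained [20, 22] | $\chi_1^2$ | 3.84 | 6.63 |
| $T_n$ | $\mathcal U$ | $Q_\gamma$ | 3.31 | 5.57 |
| $T_n$ | $\mathcal S$ or $\mathcal L$ | $Q_\beta$ | 2.77 | 4.46 |
| $R_n$ | $\mathcal U$ | $Q_{\gamma\otimes\gamma}$ | 2.88 | 4.71 |
| $R_n$ | $\mathcal S$ or $\mathcal L$ | $Q_{\beta\otimes\beta}$ | 2.10 | 3.13 |

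*Table 2. Optimal fixed critical values.*

These values require neither resampling nor eigenvalue estimation. For a particular non-extremal law they can be conservative, and an adaptive calibration such as [11] can then be more accurate.

## 8. Conclusion

The family (1.1), introduced in [9] for its explicit eigenfunctions, is exactly the set of extremizers of two opposite inequalities for the KL spectrum of the TRBB. The Brownian bridge bounds the spectrum when $p^{-3/4}$ is convex, and Brownian motion bounds it when $p$ is unimodal. At the usual levels, these bounds determine the worst null behaviour of the energy and distance covariance tests over all dimensions.

Two questions remain open. The first is the sharp bound on $\rho_m$ when $p^s$ is convex for a given $s<-3/4$; by Corollary 3.4 and Theorem 4.1, it lies in $(\rho_m(B),\rho_m(W)]$. The second is whether the uniform law remains least favourable among log-concave laws for other kernels [18], such as $|x-y|^\alpha$ with $0<\alpha<2$.

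## References

[1] R. Ahlswede and L. H. Khachatrian, Number-theoretic correlation inequalities for Dirichlet densities, *J. Number Theory* 63 (1997).

[2] T. W. Anderson and D. A. Darling, Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes, *Ann. Math. Statist.* 23 (1952).

[3] M. S. Ashbaugh and R. D. Benguria, Optimal bounds for ratios of eigenvalues of one-dimensional Schrödinger operators with Dirichlet boundary conditions and positive potentials, *Comm. Math. Phys.* 124 (1989).

[4] F. V. Atkinson and A. B. Mingarelli, Asymptotics of the number of zeros and of the eigenvalues of general weighted Sturm–Liouville problems, *J. Reine Angew. Math.* 375/376 (1987).

[5] L. Baringhaus and C. Franz, On a new multivariate two-sample test, *J. Multivariate Anal.* 88 (2004).

[6] J. R. Blum, J. Kiefer and M. Rosenblatt, Distribution free tests of independence based on the sample distribution function, *Ann. Math. Statist.* 32 (1961).

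[7] C. Borell, Convex measures on locally convex spaces, *Ark. Mat.* 12 (1974).

[8] C.-C. Chen, C. K. Law and F. Y. Sing, Optimal lower estimates for eigenvalue ratios of Schrödinger operators and vibrating strings, *Taiwanese J. Math.* 9 (2005).

[9] L. Chhabra, A. Goswami and N. Thekkedath Haridas, Karhunen–Loève expansion of time-rescaled Brownian bridge and inference of unit distribution, arXiv:2611.33166 (2026).

[10] P. Deheuvels and G. Martynov, Karhunen–Loève expansions for weighted Wiener processes and Brownian bridges via Bessel functions, *High Dimensional Probability III*, Birkhäuser (2003).

[11] D. Edelmann, Approximating the null distribution of generalized distance covariance, arXiv:2608.23793 (2026).

[12] D. Edelmann, D. Richards and D. Vogel, The distance standard deviation, *Ann. Statist.* 48 (2020).

[13] T. E. Harris, A lower bound for the critical probability in a certain percolation process, *Proc. Cambridge Philos. Soc.* 56 (1960).

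[14] N. K. Bakirov, Comparison theorems for distribution functions of quadratic forms of Gaussian vectors, *Theory Probab. Appl.* 40 (1995).

[15] R. Lyons, Distance covariance in metric spaces, *Ann. Probab.* 41 (2013).

[16] A. Prékopa, On logarithmic concave measures and functions, *Acta Sci. Math. (Szeged)* 34 (1973).

[17] F. Roosta-Khorasani and G. J. Székely, Schur properties of convolutions of gamma random variables, *Metrika* 78 (2015); arXiv:1601.04731.

[18] D. Sejdinovic, B. Sriperumbudur, A. Gretton and K. Fukumizu, Equivalence of distance-based and RKHS-based statistics in hypothesis testing, *Ann. Statist.* 41 (2013).

[19] C. Shen, S. Panda and J. T. Vogelstein, The chi-square test of distance correlation, *J. Comput. Graph. Statist.* 31 (2022).

[20] G. J. Székely and N. K. Bakirov, Extremal probabilities for Gaussian quadratic forms, *Probab. Theory Related Fields* 126 (2003).

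[21] G. J. Székely and M. L. Rizzo, Energy statistics: a class of statistics based on distances, *J. Statist. Plann. Inference* 143 (2013).

[22] G. J. Székely, M. L. Rizzo and N. K. Bakirov, Measuring and testing dependence by correlation of distances, *Ann. Statist.* 35 (2007).
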